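# A Square-Root Law for the Block Length of Road Networks with No Traffic Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polling-based controller of Miculescu and Karaman guarantees safety at one signal-free intersection, provided that the approach roads are several braking distances long. We show that a network of such intersections needs no room to stop, if vehicles announce their routes and may wait at their origins. We consider single-lane blocks of comparable length, intersections with a bounded number of approaches served one at a time, and Poisson demand on fixed loop-free routes. Vehicles have length $l$, top speed $v_m$ and maximum acceleration $a_m$, and cannot overtake. Suppose intersection loads are at most $1-\varepsilon$ and link loads are bounded away from one. Then, up to a logarithmic factor, blocks of length
$$\frac{l}{\varepsilon}+v_m\sqrt{\frac{l}{a_m\varepsilon}}$$
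suffice to serve every vehicle safely, with every intersection crossed at full speed. The logarithm involves only $\varepsilon$ and the number of blocks over which routes disperse. When that number is bounded, the block length is independent of the network size and of the trip lengths. Conversely, near capacity on a one-way grid with random turns, blocks shorter than a constant multiple of this length force every controller to incur a mean delay exponential in the side of the grid.

## I. Introduction

Autonomous vehicles can cross an intersection without a traffic signal by adjusting their speeds. To use the intersection fully, they must arrive in tight platoons and at full speed. Forming a platoon takes road. An isolated intersection may have as much road as it needs, but in a city or a warehouse the approach to one intersection is the exit of another. Turning breaks up each platoon, and new platoons must be formed within one block. This paper asks how long that block has to be.

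For one intersection of two lanes, Miculescu and Karaman [1] showed that any regular polling policy can be carried out by vehicles with bounded acceleration, with no additional delay. They assume a road of length at least $2v_m^2/a_m$, and they divert vehicles that cannot enter safely. Later work gives closed-form speed profiles [2] and treats heterogeneous vehicles [3]. Reservation-based [4] and slot-based [5] schemes address the same setting.

Throughput guarantees for networks mostly use queueing models. Max-pressure control [6] has been extended to switchover times [7] and to autonomous intersections [8] with unbounded queues, and to queues that are finite but large enough [9]. In these models a vehicle can wait on any link. Rhythmic control [10] avoids stopping by moving virtual platoons through a one-way grid whose block travel times match a common rhythm. It admits vehicles by solving an integer program. To our knowledge, the block length that the vehicle dynamics require near capacity has not been determined.

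The closest mathematical work concerns packet routing. Leighton, Maggs and Rao [11] schedule packets along fixed paths with queues of constant size, by refining random delays from coarse scales to fine ones; see also [12], [13]. We use their strategy. Their problem allows a constant-factor loss of throughput, has no switchover times, and lets packets pass one another. None of this is available on a single-lane road near capacity.

Our main result is as follows. Let every intersection have load at most $1-\varepsilon$ and every link load at most $1-\delta$. Suppose that, whatever its past, a vehicle follows any prescribed path for $m$ more blocks with probability at most one half. Let $S$ be of order $(l/\varepsilon)\log(2m/\varepsilon)$. Then, in the model of Section II, blocks of length
$$6S/\delta+2v_m\sqrt{S/a_m}$$
suffice. There are surely no collisions, no vehicle is diverted, and no vehicle loses more than $S/v_m$ time on any block. Random turning gives a bounded $m$. Every demand satisfies the hypothesis once $m$ exceeds the longest route. On a grid with random turns and small $\varepsilon$, both terms are necessary for subexponential delay, up to the logarithm, even for a controller that knows the future.

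The second term is, up to a constant, the geometric mean of the braking distance and $S$. It is much shorter than the braking distance when speeds are high or accelerations are gentle. A vehicle only needs room to slide back by about one platoon length. The difficulty is that a vehicle which cannot stop cannot wait out a local surge of traffic either, and in a large network surges always occur somewhere. We remove all of them in advance, without any overtaking.

The guarantee uses advance planning, so it does not replace the result of [1] for unannounced arrivals. Vehicles wait at their origins for a time of order $1/\varepsilon$ times the longest trip, plus an additive term. The constants are large, and we make no claim about computation time.

Section II defines the problem and Section III describes the control policy. Section IV states the results, and Section V concludes. The technical proofs are in the appendix.

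## II. Problem Definition

A network is a directed graph with $N$ *intersections*. Its edges are single-lane *links*. Link $e$ has length $\ell_e\in[L,2L]$, measured between stop lines. An *origin* is an off-road waiting area attached to an intersection. The *approaches* of an intersection are its incoming links and its origins, and there are at most $\Delta$ of them.

A *route* consists of an origin and a directed path from it that visits no intersection twice. Vehicles arrive for the different routes as independent Poisson processes, with total rate $\Lambda>0$. Each announces its route on arrival. The controller releases waiting vehicles at their first stop line, in any order and at any admissible speed. The position $x$ of the front bumper along the route then obeys
$$\ddot x=u,\qquad 0\le\dot x\le v_m,\qquad |u|\le a_m .$$
As in [1], only longitudinal motion is modeled.

Vehicles have length $l$ and intersections have width $w>0$, with $L\ge l+w$. A vehicle *crosses* an intersection when its front bumper passes the stop line. It *occupies* the intersection for the next $l+w$ units of distance, and it leaves the system after clearing its last intersection.

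**Definition II.1 (Safety).** A motion is *safe* if the following hold.

1. Vehicles from different approaches never occupy an intersection together.
2. Vehicles that use the same link keep their order. Their front bumpers stay at least $l$ apart while each is on that link or occupies the intersection at its end.
3. Vehicles from the same origin stay at least $l$ apart while both occupy their first intersection.

Put $s=l/v_m$ and $r=w/v_m$. In a safe motion, consecutive crossings of an intersection are at least $s$ apart, and at least $s+r$ apart if the approach changes. These are the service and switchover times of [1].

A *station* is an intersection or a link. Its *load* is $s$ times the total rate of the routes through it. No load above one can be sustained.

**Definition II.2 (Mean time in the system).** Let $Z(t)$ count the vehicles that have arrived and not left, including those at origins. The system starts empty, and
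$$W:=\limsup_{t\to\infty}\frac1{\Lambda t}\,\mathbb E\int_0^tZ(t')\,dt'.$$

We write $\tau_{\max}$ for the longest time needed to complete a route at full speed. Logarithms are to base two.

## III. Control Policy

The policy collects vehicles into batches and plans each batch as a whole. It first assigns crossings to short time frames. Each intersection then polls its approaches once per frame. Finally, the crossing times are turned into trajectories.

### A. Parameters

The policy takes numbers $0<\varepsilon\le\delta\le1/2$ and an integer $m\ge1$, which describe the demand (Section IV-A). Put $\varepsilon_x=\varepsilon$ if station $x$ is an intersection, and $\varepsilon_x=\delta$ if it is a link. Define
$$b=\Big\lceil\frac{2\Delta w}{l\varepsilon}\Big\rceil,\qquad T=bs,\qquad G=(2m/\varepsilon)^{C_1},\qquad D=\lceil10^5\log G\rceil,$$
$$\beta=\lceil D/\varepsilon\rceil,\qquad R_0=2mD,\qquad Q=400R_0^2(b+\beta),\qquad S=(9b+2\beta)\,l .$$
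The constant $C_1$ depends only on $\Delta$ and $w/l$. We take it so large that $Q\le G^{1/32}$ and that $G$ exceeds the constants needed in the proofs. Thus
$$l+w\le S\le C\,\frac l\varepsilon\log\frac{2m}\varepsilon. \tag{1}$$
Here and below, $C$ denotes constants depending only on $\Delta$ and $w/l$.

A *frame* lasts $T$, and $\Delta r\le\varepsilon T/2$. The nominal number of frames spent on link $e$ is
$$h_e=\big\lceil(\ell_e/v_m+4T+\beta s)/T\big\rceil .$$
Let $H$ be the least power of two greater than both $100\tau_{\max}/(\varepsilon T)$ and $(G\log 2N)^{64}$. Divide time into intervals of length $(1+\varepsilon/4)HT$. The arrivals in one interval form a *batch*.

### B. Timetables

Number the intersections on the route of vehicle $p$ by $0,1,2,\dots$, so that its link $i$ joins intersections $i-1$ and $i$. Let $h_p(i)$ be the sum of $h_e$ over its first $i$ links. A *timetable* for a batch assigns integer frames
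$$t_p(i)=h_p(i)+z_p(i).$$
Vehicle $p$ *passes* intersection $i$ in frame $t_p(i)$, and link $i$ in frame $t_p(i-1)$. It *steps* on link $i$ if $z_p(i)\ne z_p(i-1)$. We cut each route, starting from its origin, into *segments* of $R_0$ links.

**Definition III.1.** A timetable is *regular* if the following hold.

- **(T1)** $0\le z_p(i)<H+2H^{1/32}$. All steps are $\pm1$ and occur on links whose index is a multiple of $Q$.
- **(T2)** In any $n$ consecutive frames, at most $(1-\varepsilon_x/2)bn+\beta$ vehicles pass station $x$.
- **(T3)** If a vehicle uses all $R_0$ links of a segment of another vehicle, then their frames differ by more than $4$ on one of these links.

A vehicle can step by $+1$ without being overtaken only if it is the last of its frame on that link. Likewise, it can step by $-1$ only if it is the first. The next procedure arranges this.

### C. The Network Coordination Algorithm

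*Moving the steps.* For a step on link $jQ$, the *options* are the $Q/R_0$ segments that make up links $jQ+1,\dots,(j+1)Q$. If the route ends before link $(j+1)Q$, the step is dropped. Options of two different vehicles *conflict* if they share an intersection at which the two frames of the regular timetable differ by at most $4$.

Choose one option for each step so that no two chosen options conflict, and move each step to the last link of its option. This changes each frame by at most one.

*Polling.* Each intersection serves the new frames in order. Frame $k$ starts at time $kT$ after the start of the batch, or when frame $k-1$ ends, whichever is later. The approaches are visited one at a time. A visit serves that approach's vehicles of frame $k$ at headway $s$, in the order in which they entered the approach, and is followed by a switchover $r$.

The order of the visits is arbitrary, with one exception. Whenever a vehicle enters a link of one of its chosen options, its approach is visited *last* in its frame if the pending step is $+1$, and *first* if it is $-1$.

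*Motion synthesis.* Fix a link of length $\ell$. Let its $i$th vehicle cross the two stop lines at times $\alpha_i$ and $\alpha_i'$. Put
$$\omega=\min\{v_m,\sqrt{a_mS}\},\qquad g=s+r+\omega/(2a_m),$$
$$U_j(t)=\ell+v_m(t-\alpha'_j)+\omega\,(\alpha'_j-g-t)^+,$$
$$y_i(t)=\min\Big\{v_m(t-\alpha_i),\ \min_{j\le i}\big[U_j(t)-(i-j)l\big]\Big\}. \tag{2}$$
The position of vehicle $i$ on the link at time $t$ is the average of $y_i$ over the window of length $\omega/a_m$ centered at $t$. Formula (2) is a lower-envelope construction in the style of Newell's car-following rule [14].

**Algorithm 1.** Serve the batches in order. When a batch is complete and its predecessor has left the network:

1. Search for a regular timetable. If none exists, send the vehicles through one at a time at full speed, and skip the remaining lines.
2. Choose options without conflicts and move the steps.
3. Compute the crossing times by polling.
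4. Drive the vehicles along the averaged trajectories (2).

Both searches are finite, and the algorithm uses no future arrivals.

## IV. Analysis

### A. Assumptions on the Demand and the Block Length

**Assumption IV.1 (Load).** Every intersection has load at most $1-\varepsilon$, and every link has load at most $1-\delta$.

The second condition follows from the first if $\delta=\varepsilon$. When two comparable streams share each intersection, $\delta$ is a constant.

A *prefix* is an origin followed by a path of zero or more links. Let $\lambda(\pi)$ be the total rate of the routes that begin with the prefix $\pi$.

**Assumption IV.2 (Dispersal).** If the prefix $\pi'$ extends $\pi$ by $m$ links, then $\lambda(\pi')\le\lambda(\pi)/2$.

If no next link is ever chosen with conditional probability above $1-\eta$, one may take $m=\lceil1/\eta\rceil$. The turns need not be Markovian. Every demand satisfies the assumption with $m=N$.

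**Assumption IV.3 (Block length).** $L\ge 6S/\delta+2v_m\sqrt{S/a_m}$.

### B. Main Theoretical Results: Safety, Performance and Necessity

Our guarantees rest on three lemmas, proved in Appendices B, C and D.

**Lemma IV.4.** *Under Assumptions IV.1 and IV.2, a batch has a regular timetable with probability at least $1-(NH)^{-20}$.*

**Lemma IV.5.** *Every regular timetable has a choice of options without conflicts. For any such choice the polling rule is well defined, and vehicles leave every link in the order in which they entered it.*

**Lemma IV.6.** *Under Assumption IV.3, the resulting trajectories are dynamically feasible and safe. They have properties 1 and 2 below, and the batch leaves the network within time $(1+\varepsilon/8)HT$.*

**Theorem IV.7 (Safety and performance).** *Suppose Assumptions IV.1–IV.3 hold, with $S$ as in (1). Then Algorithm 1 is surely safe and serves every vehicle. Moreover:*

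1. *Every vehicle moves at speed $v_m$ while it occupies an intersection. Its speed is never below $v_m-\sqrt{a_mS}$.*
2. *Every vehicle traverses every link $e$ of its route in time at most $(\ell_e+S)/v_m$.*
3. *The mean time in the system satisfies*
$$W\le C\,\frac{\tau_{\max}}\varepsilon+s\Big(\frac{2m\log 2N}{\varepsilon}\Big)^{C}.$$

*Proof.* Sending vehicles one at a time is safe and has properties 1 and 2. By Lemmas IV.5 and IV.6, only property 3 remains.

Let $\nu$ be the size of a batch, and let $F$ be the event that it has no regular timetable. The variable $\nu$ is Poisson, with mean $\bar\nu\le2bHN\le H^2N$. We claim that
$$H^2\,\mathbb E[\nu^21_F]\le\min\{1,\bar\nu\}. \tag{3}$$
For $\bar\nu\ge H^{-3}$, this follows from Lemma IV.4 and the Cauchy–Schwarz inequality. For smaller $\bar\nu$, note that $F$ requires $\nu\ge2$, and that $\mathbb E[\nu^21_{\nu\ge2}]\le2\bar\nu^2$.

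Measured in frames, the service time of a batch is at most $(1+\varepsilon/8)H+H\nu1_F$. These bounds are independent and identically distributed. By (3), their mean is at most $(1+\varepsilon/8)H+1$ and their variance is at most one. Batches arrive every $(1+\varepsilon/4)H$ frames.

For deterministic interarrival times, Kingman's inequality [15] bounds the mean wait by the service variance divided by twice the difference of the two means. Hence a complete batch waits at most one frame on average, and its wait is independent of its own contents. Adding the collection and service times and using (3) again, the expected total time that its vehicles spend in the system is at most $5HT\bar\nu$. Thus $W\le5HT$, which is property 3. ∎

Our second result shows that both terms in Assumption IV.3 are needed. The *random-turn grid* has intersections $\{1,\dots,n\}^2$ and links of length $L$ directed east and north. There is an origin of rate $(1-\varepsilon)/(2s)$ at the west end of each row and at the south end of each column. At every intersection a vehicle goes east or north according to an independent fair coin, until it leaves the square. Every intersection has load $1-\varepsilon$, and Assumptions IV.1 and IV.2 hold with $\delta=1/2$ and $m=1$.

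**Theorem IV.8 (Necessity).** *There are positive constants $c,\varepsilon_0,n_0$, depending only on $w/l$, with the following property. Suppose $\varepsilon\le\varepsilon_0$, $n\ge n_0$ and*
$$L\le c\Big(\frac l\varepsilon+v_m\sqrt{\frac l{a_m\varepsilon}}\Big).$$
*Then every safe controller for the random-turn grid has $W\ge s\,e^{cn}$, even if it knows all future arrivals and routes. If each origin must release its vehicles in order of arrival, then $W=\infty$.*

The proof is in Appendix E. It does not require the controller to use frames, platoons or full-speed crossings. Together, the two theorems locate a critical speed.

**Corollary IV.9.** *Consider the random-turn grid with $\varepsilon\le\varepsilon_0$ and $L\ge24S$, and let $n\to\infty$. If $v_m\le\frac L4\sqrt{a_m/S}$, then Algorithm 1 achieves $W=O(n)$. If $v_m\ge\frac Lc\sqrt{a_m\varepsilon/l}$, then every safe controller has $W\ge s\,e^{cn}$.*

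By (1), the two speeds differ by a factor $O(\sqrt{\log(1/\varepsilon)})$. Both are linear in $L$, whereas the speed from which a vehicle can stop within a block grows only as $\sqrt L$.

## V. Conclusions

We showed that a signal-free network can run near capacity on blocks of length about $l/\varepsilon+v_m\sqrt{l/(a_m\varepsilon)}$, provided that link loads are bounded away from one and vehicles may wait at their origins. For routes that disperse within a bounded number of blocks, this length does not grow with the network. On the random-turn grid it is optimal up to a logarithm of $1/\varepsilon$, among all controllers with subexponential delay. Above this length, the differential constraints do not prevent operation at the given load. Below it, no coordination overcomes them without exponential delay.

We do not know whether the factor $\log(2m/\varepsilon)$ can be removed. For demand with long common routes it can be of order $\log N$. Reducing the wait at the origins is also open.

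## Appendix

Appendix A records a probabilistic tool. Appendices B, C and D prove the three lemmas behind Theorem IV.7, and Appendix E proves Theorem IV.8.

### A. A Form of the Local Lemma

The following variant of the Lovász local lemma uses ideas from [13], [16], [17]. We include its proof.

Consider finitely many independent, finite-valued random variables. Call another probability measure $\mathbb P'$ on their values *$\gamma$-mild* if $\mathbb E'f\le(1-\gamma)^{-n}\,\mathbb Ef$ for every $f\ge0$ that depends on at most $n$ of the variables.

**Lemma A.1.** *Let $\gamma<1$. Consider finitely many bad events $E$, each determined by a nonempty set of variables and given a weight $x_E$. Suppose that the events involving any one variable have total weight at most $\gamma$. Suppose also that $\mathbb P'(E)\le x_E$ for every $\gamma$-mild $\mathbb P'$. Then some outcome avoids all bad events.*

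*Proof.* For a family $\mathcal S$ of bad events, let $\Omega_{\mathcal S}$ be the event that none of them occurs. We show by induction on $|\mathcal S|$ that $\mathbb P(\Omega_{\mathcal S})>0$ and that $\mathbb P(\cdot\mid\Omega_{\mathcal S})$ is $\gamma$-mild. Positivity follows from $\mathbb P(\Omega_{\mathcal S})\ge(1-x_E)\mathbb P(\Omega_{\mathcal S\setminus\{E\}})$.

Let $f\ge0$ depend on the variables $u_1,\dots,u_n$. Let $\mathcal S_i$ consist of the events of $\mathcal S$ that involve none of $u_1,\dots,u_i$. Then $\mathbb P(\Omega_{\mathcal S_{i-1}}\mid\Omega_{\mathcal S_i})\ge1-\gamma$. This is trivial if the two families coincide, and otherwise follows from the induction hypothesis and a union bound. Since $f$ is independent of $\Omega_{\mathcal S_n}$,
$$\mathbb E[f\mid\Omega_{\mathcal S}]\le\mathbb Ef\cdot\frac{\mathbb P(\Omega_{\mathcal S_n})}{\mathbb P(\Omega_{\mathcal S})}\le(1-\gamma)^{-n}\,\mathbb Ef.\qquad∎$$

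We need a Chernoff bound for mild measures. Let $Y=\sum_qY_q$ with $0\le Y_q\le M$. Suppose each $Y_q$ depends on at most two variables common to all $q$, and on at most six variables of its own. Suppose the conditional mean of $Y$ given the common variables is always at most $\mu$. Then, for $\gamma\le1/100$ and $0<\theta\le1/M$, every $\gamma$-mild measure satisfies
$$\mathbb P'(Y\ge\mu+y)\le2\exp\big(\theta\mu(\theta M+40\gamma)-\theta y\big). \tag{4}$$
Indeed, $e^{\theta Y}\le\prod_q\big(1+\theta(1+\theta M)Y_q\big)$. Expand the product, apply mildness to each term, and use conditional independence. This gives
$$\mathbb E'e^{\theta Y}\le(1-\gamma)^{-2}\exp\big(\theta(1+\theta M)(1-\gamma)^{-6}\mu\big),$$
and Markov's inequality gives (4).

### B. Proof of Lemma IV.4

We add random delays of decreasing amplitude. Slowly varying delays make vehicles change order, which is impossible while they share a lane. Two vehicles may also separate and rejoin many times. We therefore identify, at each scale, the pairs that travel together too often, and separate them before passing to the next scale. Numerical inequalities below hold because $G$ is large and $b,1/\varepsilon\le Q\le G^{1/32}$.

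**1) Scales.** Starting from $H$, repeatedly replace $A$ by $2^{\lfloor(\log A)/32\rfloor}$ until the result is at most $G^{64}$. Number the values $A_1<\dots<A_J=H$, and put $A_0=1$. Then $J\ge2$, $G\le A_1\le G^{64}$, and
$$A_{k-1}^{32}\le A_k\le A_{k-1}^{64}\qquad(k\ge2).$$
For $k\ge1$ define
$$P_1=Q,\qquad R_k=P_{k+1}=4A_kP_k,\qquad K_k=\lceil A_k^{1/32}\rceil .$$
Then $R_{k-1}$ divides $R_k$, $R_k\le A_k^2$ and $R_{k-1}\le A_k^{1/16}$.

Cut each route, from its origin, into *$k$-stretches* of $R_k$ links, the last possibly shorter. The $0$-stretches are the segments. A route has at most $N$ links, but we need a bound in terms of $H$. If $L\ge v_mT$, as Assumption IV.3 ensures, a route has at most $\tau_{\max}/T\le H$ links. In general it has at most $\tau_{\max}/s\le bH\le R_J$ links. So each route has at most one $J$-stretch.

**2) Bonds.** We define a symmetric relation between stretches of different vehicles.

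- Two $0$-stretches are *bonded* if they share $R_0/2$ consecutive links.
- Two $k$-stretches are *bonded* if they contain $K_k$ bonded pairs of $(k-1)$-stretches, with no $(k-1)$-stretch used twice.

A *meeting* consists of two vehicles and a link that both use. It is *$k$-bonded* if their $k$-stretches containing that link are bonded. For a $k$-stretch $X$ with $k\ge1$, let $F(X)$ be the set of meetings of its vehicle on $X$ that are $(k-1)$-bonded but not $k$-bonded. None of these notions depends on the timetable. The *gap* of a meeting, seen from one vehicle, is the other's frame on that link minus its own.

We use two facts, for $k\ge1$.

**(F1)** *Two $k$-stretches that are not bonded have at most $A_k^{1/8}$ meetings that are $(k-1)$-bonded.*

A maximal family of disjoint bonded pairs has fewer than $K_k$ members, and every bonded pair uses one of its $(k-1)$-stretches. So there are at most $2K_kR_{k-1}\le A_k^{1/8}$ such meetings.

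**(F2)** *Suppose all steps are $\pm1$. The meetings of a vehicle $q$ with a $k$-stretch $X$ that have $|\mathrm{gap}|\le4A_k$ lie in at most five consecutive $k$-stretches of $q$.*

Let $h=\min_eh_e\ge5$. Each link advances a vehicle's frame by between $h-1$ and $2h+1$. So the indices of these meetings along $q$ differ by at most $(R_k(2h+1)+8A_k)/(h-1)<4R_k$.

**3) Bonds are rare.** Fix a possible $k$-stretch $X$. Let $\pi_k$ be the largest conditional probability that a $k$-stretch of a random route is bonded to $X$, given the route up to the start of that stretch. Let $\varphi_k$ be the expected number of $k$-stretches bonded to $X$ that arrive per frame. Take the maximum of each over $X$. We claim that
$$\pi_{k-1},\varphi_{k-1}\le A_k^{-5},\qquad \pi_k,\varphi_k\le2^{-K_k/2}\qquad(1\le k\le J). \tag{5}$$

By Assumption IV.2, a vehicle follows $R_0/2=mD$ prescribed links with conditional probability at most $2^{-D}$. The arrival rate of the routes through any station is at most $b$ per frame. Hence $\pi_0\le R_0^22^{-D}$ and $\varphi_0\le bR_02^{-D}$, and both are at most $A_1^{-5}$.

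For $k\ge1$, list the possible families of $K_k$ pairs and condition successively along the random route. This gives
$$\pi_k\le(R_k^2\pi_{k-1})^{K_k}\le2^{-K_k}.$$
For $\varphi_k$, condition on the route up to the first link on which the stretch touches $X$. Such first touches occur at rate at most $bR_k$. At least $K_k-1$ of the pairs use $(k-1)$-stretches that start later. Thus $\varphi_k\le bR_k2^{1-K_k}\le2^{-K_k/2}$. Finally, $2^{-K_k/2}\le A_{k+1}^{-5}$ for $k<J$, which proves (5) by induction.

**4) The invariant.** Put $\eta_j=\sum_{i=j}^JA_i^{-1/4}\le2A_j^{-1/4}$. For $1\le j\le J$, call a timetable *$j$-good* if the following hold.

- **(a)** In any $A_j$ consecutive frames, at most $\big((1-3\varepsilon_x/4)b+\eta_j\big)A_j$ vehicles pass station $x$.
- **(b)** Let $X$ be a $k$-stretch with $1\le k\le j$. Let $I\subset[-4A_j,4A_j]$ be an interval of $A_j$ integers. At most $(A_k^{-1}+\eta_j)A_j$ meetings of $F(X)$ have their gap in $I$.
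- **(c)** Every $j$-bonded meeting has $|\mathrm{gap}|>4A_j$.

We first show that the timetable $z\equiv0$ is $J$-good with the required probability. For (a) and (b), it suffices to bound the totals over the whole batch.

The total for station $x$ is Poisson, with mean at most $(1-3\varepsilon_x/4)bH$. For a given $k$-stretch $X$, the total $|F(X)|$ is compound Poisson, with mean at most $2HR_k\varphi_{k-1}\le H/A_k$. One vehicle contributes at most $H^{1/8}$ to it. This follows from $R_k\le H^{1/16}$ if $k<J$, and from (F1) if $k=J$. By the Chernoff bound with parameter $H^{-1/2}$, each total exceeds its mean by more than $H^{3/4}=\eta_JH$ with probability at most $\exp(-H^{1/4}/2)$. By (5), a given $J$-stretch is bonded to another with probability at most $2H\,2^{-K_J/2}$.

There are at most $(\Delta+1)N$ stations. The expected number of vehicles is at most $2bHN$, and each has at most $JbH$ stretches of positive level. Seen from one vehicle, the rest of a Poisson batch is again a Poisson batch (Mecke's formula). So the total failure probability is at most $N\exp(-H^{1/33})\le(NH)^{-20}$.

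From now on, we fix a batch for which $z\equiv0$ is $J$-good.

**5) The random delays.** We treat the levels $j=J,\dots,1$ in turn. Suppose the current timetable is $j$-good, and write $A=A_j$ and $A'=A_{j-1}$.

Give each vehicle $p$ independent variables $V_{p,0},V_{p,1},\dots$, uniform on $\mathbb Z/2A\mathbb Z$. For $nR_j\le i\le(n+1)R_j$, let $\nu(i)$ count the odd multiples of $P_j$ in $(nR_j,i]$. This count runs from $0$ to $2A$. Let $d\in\{0,\dots,2A-1\}$ represent $V_{p,n+1}-V_{p,n}$. Add to $z_p(i)$ the delay
$$\zeta_p(i)=f\big(V_{p,n}+\min\{\nu(i),d\}\big),$$
where $f(y)=\min\{y,2A-1-y\}$ for residues $y\in\{0,\dots,2A-1\}$. The definitions agree at the ends of adjacent stretches.

Since $d$ is independent of $V_{p,n}$, each $\zeta_p(i)$ is exactly uniform on $\{0,\dots,A-1\}$. It depends on two variables. Its steps are $\pm1$ and occur at odd multiples of $P_j$, so different levels never step on the same link. All links of a $k$-stretch with $k<j$ receive the same delay.

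We apply Lemma A.1 with $\gamma=A^{-1/5}$. Each gap changes by less than $A$. Hence only meetings with old $|\mathrm{gap}|\le2A$ can end with $|\mathrm{gap}|\le4A'$. Call these meetings *near*.

**6) Separation events.** For each near $(j-1)$-bonded meeting, it is a bad event that its new $|\mathrm{gap}|$ is at most $4A'$. This event involves four variables and has probability at most $9A'/A$. So the weight $18A'/A$ is admissible.

By (c), a near meeting is not $j$-bonded. Thus the meeting belongs to $F(X)$ for the $j$-stretch $X$ of *each* of its two vehicles. Cover $[-2A,2A]$ by five intervals of $A$ integers. By (b), each $j$-stretch has at most $15A^{3/4}$ such meetings. A variable affects at most two $j$-stretches. So the separation events involving it have total weight at most
$$540\,A'A^{-1/4}\le540\,A^{-7/32}\le\gamma/2 .$$

**7) Counting events for $j\ge2$.** The remaining bad events are the violations of (a) and (b) at level $j-1$.

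For (a), a passage lands in frame $t$ with probability $1/A$ if its old frame is in $(t-A,t]$, and otherwise cannot land there. So the mean count in $A'$ frames is at most $\mu=\big((1-3\varepsilon_x/4)b+\eta_j\big)A'$. Each vehicle contributes at most one.

For (b), let $X$ be a $k$-stretch of $p$, with $k\le j-1$. Condition on the two variables that determine the delay $\zeta$ of $p$ on $X$. A meeting gets gap $t\in[-4A',4A']$ with probability $1/A$ if its old gap is in $(t+\zeta-A,t+\zeta]$, and otherwise cannot. This interval lies in $[-4A,4A]$. So the conditional mean count is at most $\mu=(A_k^{-1}+\eta_j)A'$.

By (F2) at level $j$, the near meetings of $X$ with another vehicle $q$ depend on at most six variables of $q$. If $k\le j-2$, then $q$ contributes at most $R_k\le A'^{1/16}$ to the count. If $k=j-1$, it contributes at most $5A'^{1/8}$, by (F1) and by (F2) applied to the new timetable.

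In both cases $\mu\le bA'$, and a violation exceeds $\mu$ by at least $A'^{3/4}$. Apply (4) with $M=5A'^{1/8}$ and $\theta=A'^{-1/2}$. Under any $\gamma$-mild measure, the violation has probability at most $\exp(-A'^{1/4}/2)\le A^{-20}$. We give it weight $A^{-20}$.

A variable affects at most $5A^2$ passages. Each can land in at most $2A$ of the intervals in (a). By (a), its vehicle has at most $5bA$ near meetings on each link. Each meeting belongs to at most $2j$ sets $F(X)$, and each set has at most $9A'$ intervals in (b). Hence a variable is involved in at most $A^5$ counting events, of total weight below $\gamma/2$.

Lemma A.1 now gives a $(j-1)$-good timetable.

**8) Counting events for $j=1$.** At the last level we use different counting events. For $n<A$, it is bad that some given $n$ consecutive frames at station $x$ contain more than $(1-\varepsilon_x/2)bn+\beta$ passages. For $n=A$, we use the same threshold without $\beta$.

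As before, the mean is at most $\mu=\big((1-3\varepsilon_x/4)b+\eta_1\big)n\le bn$, and
$$(1-\varepsilon_x/2)bn-\mu\ge\varepsilon bn/8 .$$
Apply (4) with $M=1$ and $\theta=\varepsilon/32$, noting that $40\gamma\le\varepsilon/32$. The probability is at most $2e^{-\varepsilon\beta/32}$ for $n<A$, and at most $2e^{-\varepsilon^2A/512}$ for $n=A$. Both are below $A^{-20}$, since $G\le A\le G^{64}$. Again, each variable is involved in at most $A^5$ counting events. So Lemma A.1 gives an outcome that avoids them and the separation events.

The resulting timetable is regular. Property (T1) holds because $\sum_{j\ge1}A_j\le H+2H^{1/32}$. Property (T2) follows by cutting any interval into pieces of length $A$ and one shorter piece. In the situation of (T3), at least half of the shared links lie consecutively in one segment of the other vehicle. These meetings are $0$-bonded, so they have $|\mathrm{gap}|>4A_0=4$. ∎

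### C. Proof of Lemma IV.5

The choice of options is a standard independent-transversal argument [18]. An option contains $R_0+1$ intersections. By (T2), it conflicts with at most $2(R_0+1)(9b+\beta)\le36R_0(b+\beta)$ others. Each step has $n=400R_0(b+\beta)$ options. Choose them independently and uniformly, and give each conflicting pair the weight $2/n^2$. The total weight at one step is at most $72/400$. So Lemma A.1 applies with $\gamma=1/4$.

Two vehicles in the same new frame had frames at most two apart in the regular timetable. Hence, at each intersection and in each frame, at most one vehicle asks for its approach to be first or last. Frames increase strictly along each route, so the polling orders are well defined by induction on the frame.

Suppose $p$ enters link $e$ before $q$ but leaves it after $q$. Within a frame and an approach, polling preserves order. So the frame of $p$ is at most that of $q$ at the entry, and greater at the exit. Their entry frames therefore differ by at most one, and at least one of them steps on $e$. They cannot both step there, since their options would conflict. Thus exactly one steps, and their entry frames are equal.

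Suppose $p$ steps by $+1$. The case where $q$ steps by $-1$ is symmetric. Let $X$ be the chosen option of $p$, which ends with $e$. Follow $X$ backwards from $e$ for as long as $q$ uses the same links.

The two vehicles have equal frames at the entry of each of these links. Indeed, suppose their frames agree at the end of such a link before $e$. Vehicle $p$ does not step on it. A step of $q$ on it would put an option of $q$ in conflict with $X$. So their frames agree at its entry too.

By (T3), these common links do not make up all of $X$. Hence $p$ and $q$ enter the first of them in the same frame and from different approaches. The approach of $p$ is visited last, so $q$ enters first. This order is inherited at each later intersection, up to the entry of $e$. That is a contradiction. ∎

### D. Proof of Lemma IV.6

After the steps are moved, (T2) holds with $\beta+2b$ in place of $\beta$. Since $\Delta r\le\varepsilon T/2$, any $n$ consecutive frames need at most $nT+2T+\beta s$ time at an intersection. Going back to the last frame that started on time, we see that frame $k$ is served within
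$$[\,kT,\ kT+3T+\beta s\,]. \tag{6}$$
A vehicle's frame advances by $h_e-1$, $h_e$ or $h_e+1$ on link $e$. By (6) and the definition of $h_e$,
$$0\le v_m(\alpha_i'-\alpha_i)-\ell\le S. \tag{7}$$
This is property 2. Also $h_eT\le2\ell_e/v_m$. By (T1), the batch ends within $H+2H^{1/32}+2\tau_{\max}/T+3+\beta\le(1+\varepsilon/8)H$ frames.

For the trajectories, choose the unit of time so that $v_m=1$. By Lemma IV.5, both $\alpha_i$ and $\alpha_i'$ increase by at least $l$ from one vehicle to the next. Applying (6) and the bound on link passages to vehicles $j,\dots,i$ gives
$$(i-j)l\le(1-\delta/2)(\alpha_i-\alpha_j)+S. \tag{8}$$

By (2), the slope of $y_i$ lies in $[1-\omega,1]$, and $y_i\le y_{i-1}-l$. We check that $y_i$ is a full-speed line near both crossings.

First let $t\ge\alpha_i'-g$. The term with $j=i$ equals $\ell+t-\alpha_i'$. The other terms are no smaller, by (7) and the headways. So $y_i(t)=\ell+t-\alpha_i'$.

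Next let $t\le\alpha_i+g$. The term with index $j$ exceeds $t-\alpha_i$ by
$$\big[\alpha_i-\alpha_j-(i-j)l\big]-\big[\alpha_j'-\alpha_j-\ell\big]+\omega(\alpha_j'-g-t)^+ .$$
The first bracket is nonnegative, and the second is at most $S$. If $\alpha_i-\alpha_j\ge4S/\delta$, then the first bracket is at least $S$, by (8). Otherwise,
$$\alpha_j'-g-t\ge\ell-4S/\delta-2g\ge S/\omega .$$
The last inequality follows from Assumption IV.3, because $2g\le2S+\sqrt{S/a_m}$ and $S/\omega\le S+\sqrt{S/a_m}$. In both cases the excess is nonnegative. So $y_i(t)=t-\alpha_i$.

Thus the pieces for consecutive links agree within time $g$ of each crossing, and they join into one trajectory. Averaging in time preserves the speed bounds and the inequalities $y_i\le y_{i-1}-l$. The acceleration of the average is a difference of two slopes divided by $\omega/a_m$, so its magnitude is at most $a_m$. By the choice of $g$, averaging does not change a trajectory while the vehicle occupies an intersection. This gives property 1 and condition 2 of Definition II.1. Conditions 1 and 3 follow from the service and switchover times. ∎

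### E. Proof of Theorem IV.8

Near capacity, most vehicles must cross in long tight platoons. We show that short blocks allow this only if the sequences of turns are highly atypical. A counting argument then shows that the controller has too few choices to make them so.

Put $s_0=\min\{s,r\}$, $B_0=\lfloor s_0/(1200s\varepsilon)\rfloor$ and $B=100B_0$. Taking $\varepsilon_0$ small makes $B_0$ as large as we wish. For small enough $c$, the hypothesis implies
$$L\le B_0l\qquad\text{or}\qquad L^2<\frac{B_0l\,v_m^2}{32a_m}. \tag{9}$$

At each intersection, list the directions taken by successive vehicles, and cut the list into *words* of length $B_0$. A word is *balanced* if each direction occurs at most $0.51B_0$ times. Cut the same list into *groups* of $100$ words. A group is *tight* if its $B$ crossings and the next crossing span less than $Bs+s_0$ time. These $B+1$ vehicles then come from one approach, with all headways below $2s$.

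**Lemma E.1.** *Consider a tight group at an intersection not on the boundary of the grid. There is an unbalanced word either in the group, or among the words of the upstream intersection that lie entirely between the group's first and last vehicles.*

*Proof.* Suppose all these words are balanced. Take two vehicles that are $k$ places apart in the group. Upstream, the incomplete words between them account for at most $2B_0$ of these $k$ places. So their upstream crossing times differ by at least
$$(k-2B_0)\,s/0.51 . \tag{10}$$

Suppose first that $L\le B_0l$. Vehicle $B_0+1$ of the group cannot enter the link before vehicle $1$ crosses its far end. Hence vehicles $B_0+1$ and $B$ enter within time $Bs$ of each other. This contradicts (10).

Otherwise, $L>B_0l$ and the second inequality in (9) holds, so $a_mL<v_m^2/32$. Choose an eastbound vehicle $p$ in the first word of the group and an eastbound vehicle $q$ in the last. Each is followed within time $2s$, so each has speed at least $v_m/2$ somewhere within distance $l$ past the stop line. Squared speed changes by at most $2a_m$ per unit of distance. Hence both move at speed at least $v_m/3$ throughout the incoming and outgoing links.

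For each of them, time as a function of position therefore has second derivative at most $27a_m/v_m^3$ in magnitude. Let $d_-$, $d_0$ and $d_+$ be the time by which $q$ trails $p$ at the upstream, current and eastern intersections. Then
$$d_--2d_0+d_+\le54a_mL^2/v_m^3<0.02Bs .$$
However, tightness gives $d_0\le Bs$, and (10) gives $d_-\ge1.88Bs$. The $98$ middle words contain at least $0.48B$ eastbound vehicles, so $d_+\ge0.48Bs$. The left side is thus at least $0.36Bs$, a contradiction. ∎

*Proof of the theorem.* Suppose $W<\infty$. Then $\mathbb EZ(t)$ is bounded along some sequence of horizons $t\to\infty$. Take $t$ large in this sequence, and put $M=t/s$. By the law of large numbers, with probability tending to one, every intersection has between $(1-2\varepsilon)M$ and $M+1$ crossings in $[0,t]$.

On this event, the headways at each intersection exceed $s$ by at most $3\varepsilon t$ in total. So each intersection has at most $3\varepsilon t/s_0\le M/(4B)$ changes of approach, and at least $M/(2B)$ tight groups. For $n\ge7$, at least half of the intersections are interior. A word can serve in Lemma E.1 for at most three groups: its own, and one for each outgoing link. Hence there are at least
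$$\frac{n^2M}{12B}=\frac{n^2M}{1200B_0} \tag{11}$$
unbalanced words.

Describe the history up to time $t$ by three items:

1. the sequence of approaches served at each intersection;
2. the sequence of arrival numbers released by each origin;
3. the sequence of directions taken at each intersection.

There is no overtaking and the grid is acyclic, so these items identify the vehicle at every crossing. A description with $Y$ crossings therefore prescribes the values of $Y$ distinct fair coins. It occurs with probability at most $2^{-Y}$, whatever the controller knows.

Fix items 1 and 2. Summing $2^{-Y}$ over the choices of item 3 that satisfy (11) gives the probability that uniformly random lists have that many unbalanced words. By Hoeffding's inequality and a union bound over sets of words, this is at most
$$2^{n^2(M+1)/B_0}\big(2e^{-B_0/5000}\big)^{n^2M/(1200B_0)}\le e^{-3c_1n^2M},$$
for an absolute constant $c_1>0$ and all large $B_0$.

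Item 1 has at most $M/(4B)$ changes of approach per intersection. For large $B_0$ and $t$, it therefore has at most $e^{c_1n^2M}$ possibilities.

If origins release in order of arrival, item 1 determines item 2. An event of probability tending to one would then have probability at most $e^{-2c_1n^2M}$. So $W=\infty$ in that case.

In general, encode each release by the rank of the released vehicle, in order of arrival, among those waiting at its origin. There are at most $3nM$ releases. A vehicle that waits for time $y$ is passed over at most $1+y/s$ times. Since $\Lambda t\le nM$, the expected sum of the ranks is at most $nM(4+2W/s)$ for large $t$.

Put $\Gamma=3+2W/s$. By Markov's inequality, the ranks sum to at most $3nM\Gamma$ with probability at least one half. The number of sequences of at most $3nM$ positive integers with at most this sum is at most $(e\Gamma)^{3nM}$. Combining the bounds,
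$$\tfrac12-o(1)\le(e\Gamma)^{3nM}\,e^{-2c_1n^2M}.$$
Letting $t\to\infty$ gives $e\Gamma\ge e^{2c_1n/3}$. After decreasing $c$ and increasing $n_0$ if necessary, $W\ge s\,e^{cn}$. ∎
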